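# A Multilevel Gradient Method for High Accuracy TV Minimization in Fewer than $m^{3/2}$ Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that solves isotropic total variation (TV) denoising on a two dimensional grid of $m$ pixels to accuracy $\epsilon$ in $m^{1.343}\log^{O(1)}(mR/\epsilon)$ exact arithmetic operations, where $R$ bounds the data and a solution. The same bound holds for TV deblurring with a blur of bounded radius. It also holds for constrained TV and $l_1$ minimization with such an operator, if the constraint may be violated by $\epsilon$. The smallest exponent previously known to us with polylogarithmic dependence on $\epsilon$ is $3/2$. Ours is $(3+\omega)/4$, where $\omega$ is an exponent for matrix multiplication. Without fast matrix multiplication, the entire minimization costs as much as one nested dissection factorization, up to logarithms. These results follow from a general theorem on sparse linear programs. The method takes gradient steps on a point and an ellipsoid around it, and it never solves a linear system.

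## 1 Introduction

Algorithms for TV minimization fall into two groups, which Esser, Zhang and Chan contrast at the start of [9]. First order methods, such as the primal-dual hybrid gradient method and its relatives, spend about $m$ operations per iteration on an image of $m$ pixels. Their standard guarantees after $k$ iterations are $O(1/k)$ for deblurring and $O(1/k^2)$ for denoising [4]. Linear convergence is known locally under nondegeneracy assumptions, with rates that depend on the solution [17]. Second order methods [5, 2] are used when high accuracy is needed, but each iteration solves a linear system. With nested dissection [10] and ordinary matrix multiplication, one such solve costs order $m^{3/2}$.

This raises the question of how much an accurate solution has to cost. Anisotropic denoising reduces to parametric maximum flow [13]. No such reduction is known for the isotropic model or for deblurring, and on general graphs the Newton systems of isotropic TV are as hard as arbitrary linear systems [15]. The interior point approach of Goldfarb and Yin [11] takes $O(m^2\log(1/\epsilon))$ operations. Chin, Mądry, Miller and Peng [6] obtain the exponent $4/3$ for denoising, at the price of a factor $\epsilon^{-8/3}$ in the relative accuracy.

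The best high accuracy bound that we know comes from linear programming. Dong, Goranci, Li, Sachdeva and Ye [7] solve linear programs of size $m$ with separators of size $m^\alpha$ in $(m+m^{1/2+2\alpha})\log(1/\epsilon)$ operations, up to logarithms in $m$. With polyhedral approximations of the Euclidean norm [3], this gives the exponent $3/2$ for images and $11/6$ for volumes. The exponent $3/2$ is a natural obstacle. Path following takes $\sqrt m$ steps, and multiplying a vector by the dense matrix on the largest separator already costs $m$.

In this paper we lower these exponents to $(3+\omega)/4$ and $(3+\omega)/3$. For $\omega=2.372$, which is admissible by [1], they are at most $1.343$ and $1.791$. For linear programs with suitable separator trees, our exponent is $\alpha(3+\omega)/2$. This improves on [7] when $1/2\le\alpha<1/(\omega-1)$, although our power of $\log(1/\epsilon)$ is larger. A simpler version uses only matrix-vector products and rank one updates. For images it needs nearly linear memory and the work of about $\sqrt m$ first order iterations. Neither version assumes strong convexity or nondegeneracy.

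The method moves a point together with an ellipsoid that fits inside the feasible set. The axes of the ellipsoid are grouped by the nodes of a dissection tree. A potential function rewards the volume of each group with a weight *proportional to the cost of updating that group*. Expensive steps therefore make proportionally more progress than cheap ones. The sum of the weights plays the role of the barrier parameter, and for images it is about $\sqrt m$ instead of $m$.

Several ingredients are classical. Inscribed ellipsoids and volumetric barriers come from Tarasov, Khachiyan and Erlikh [18] and Vaidya [19]. Lee and Sidford [16] used related weights to replace the number of constraints by the rank in the iteration count. Zhen and den Hertog [20] inscribe ellipsoids in projections of polytopes by making the eliminated variables affine functions of the others. Potential reduction and rank one updating go back to Karmarkar [14]. Elimination trees are used in [7, 8, 12] to speed up the steps of an interior point method with the usual barrier. The new element here is to build the tree and its costs into the potential itself.

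Section 2 fixes notation. Section 3 defines the algorithm for a general sparse linear program and states the main theorem. We prove convergence in Section 4 and count operations in Section 5. Sections 6 and 7 treat unconstrained and constrained TV minimization.

## 2 Background and Notation

Let $u\in\mathbb R^m$ be an image on a rectangular grid of dimension two or three. Let $(Du)_j$ be the vector of forward differences at pixel $j$, where differences that leave the grid are zero. As in [9], we set $\|u\|_{TV}=\sum_j|(Du)_j|$ and consider

$$\min_{u\in\mathbb R^m}\ \|u\|_{TV}+\frac\lambda2|Ku-f|^2. \tag{1}$$

Here $\lambda>0$ and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We call $K\in\mathbb R^{m\times m}$ *local* if $K_{jk}=0$ whenever pixels $j$ and $k$ are more than a fixed constant apart. This includes denoising, inpainting masks and spatially varying blurs of bounded radius.

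We count exact real arithmetic operations, comparisons, square roots and standard Gaussian samples at unit cost. We fix $\omega\in[2,3]$ such that two $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations.

The general problem is a feasible linear program

$$\min_y\ b^Ty\quad\text{such that}\quad a_i^Ty\ge\beta_i\ \text{ for all } i,\qquad \|y\|_\infty\le1, \tag{LP}$$

scaled so that $\|b\|_1\le1$ and $\|a_i\|_1+|\beta_i|\le1$. For $0<\epsilon<1$, an *$\epsilon$-solution* is a point of the cube that violates each constraint by at most $\epsilon$ and has value at most $\epsilon$ above the optimum.

A *dissection tree* is a rooted tree with at most two children per node, together with an assignment of each variable and each constraint to a node. A constraint may involve only variables of its own node and of that node's ancestors. We write $v\le w$ if $v$ lies in the subtree rooted at $w$, and define the following sets of variables.

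- $J_v$ consists of the variables assigned to $v$, and $I_v=\bigcup_{w\le v}J_w$.
- $B_v$ consists of the variables outside $I_v$ that occur in constraints of the subtree at $v$.
- $F_v=J_v\cup B_v$.

If $w$ is a child of $v$, then $B_w\subset F_v$. Let $n_v$ be $1+|F_v|$ plus the number of constraints assigned to $v$. Let $h$ be the number of levels, and put

$$\tau=\max_v n_v,\qquad W_2=\sum_vn_v^2,\qquad W_\omega=\sum_vn_v^\omega .$$

The last two quantities bound the costs of a sparse triangular solve and of a sparse factorization. They satisfy $W_2\le W_\omega\le\tau W_2$.

## 3 General Algorithm Framework

### 3.1 A Formulation with a Known Interior Point

Add a variable $y_0$ at the root, and replace (LP) by

$$\min\ b^Ty+3\Lambda^6(1+y_0)\quad\text{such that}\quad 1\pm y_0+\mu(a_i^Ty-\beta_i)\ge0,\qquad 1\pm y_j\ge0. \tag{2}$$

Both signs are imposed, for all $i$ and all $j$ including $j=0$. Each bound $1\pm y_j\ge0$ is assigned to the node of $y_j$. Every $n_v$ grows by at most a constant factor, and from now on the tree quantities refer to (2). The parameters are

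$$\Lambda=\max\{W_2,1/\epsilon,\Lambda_0\},\qquad \mu=\Lambda^{-5},\qquad\sigma=\Lambda^{-12},\qquad q=\lceil30\log_2\Lambda\rceil,$$

where $\Lambda_0$ is a sufficiently large absolute constant.

Taking $y_0=-1$ shows that the optimum of (2) is at most that of (LP). A feasible point within $1/\Lambda$ of this optimum has $3\Lambda^6(1+y_0)\le3$. It therefore satisfies $a_i^Ty-\beta_i\ge-1/\Lambda$ and gives an $\epsilon$-solution of (LP).

We now reuse the letters $y,b,a_i,\beta_i$ for (2). Its constraints are $s_i=a_i^Ty-\beta_i\ge0$ for $i=1,\dots,n$. Let $\ell(y)$ be its objective minus the optimal value. On the feasible set,

$$0\le\ell\le\Lambda^7,\qquad 0\le s_i\le3 .$$

Also $|a_i|\le2$, and every slack is at least $1/2$ at $y=0$.

### 3.2 The Potential

Give node $v$ the weight

$$c_v=\frac1{W_2}\sum_{w\le v}n_w^2,\qquad\text{and let}\qquad \nu=\sum_vc_v|J_v| .$$

The weights on any one level of the subtree at $v$ sum to at most $c_v$. Hence

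$$\frac1\Lambda\le c_v\le1,\qquad\sum_{w\le v}c_w\le hc_v,\qquad1\le\nu\le\min\{h\tau,\Lambda\}. \tag{3}$$

A *state* is a matrix $X=[Z,\ y]$ with the following properties. The point $y$ is strictly feasible. The square matrix $Z$ has blocks $Z_{vw}$ indexed by $J_v\times J_w$, with $Z_{vw}=0$ unless $v\le w$, and its diagonal blocks are invertible. This block pattern is preserved by products and inverses.

For each constraint put

$$z_i=Z^Ta_i,\qquad x_i=(s_i,\sigma,z_i).$$

The vector $z_i$ is supported on the path from the node of constraint $i$ to the root. We call $X$ *regular* if $|x_i|\le2s_i$ for all $i$. In that case the ellipsoid $\{y+Z\xi:|\xi|\le1/2\}$ is feasible.

For a vector $x$ with first coordinate $s>0$, define

$$d(x)=\frac1n\Big(\frac{|x|}{s}\Big)^{2q-2},\qquad\phi(x)=\frac{d(x)|x|^2}{2q}.$$

We write $d_i=d(x_i)$ and note that $\nabla_z\phi(x_i)=d_iz_i$. The potential is

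$$P_t(X)=t\,\ell(y)+\Phi(X),\qquad\Phi(X)=\sum_i\phi(x_i)-\sum_vc_v\log|\det Z_{vv}|. \tag{4}$$

The algorithm uses only derivatives of $P_t$, so it does not need the constant in $\ell$.

### 3.3 The Gradient

Index the last column of $X$ by $*$, and declare $v<*$ for all nodes $v$. All updates have the form $X\leftarrow X+ZH$, where $H_{vw}=0$ unless $v\le w$. Such an update adds $H^Tz_i$ to $(z_i,s_i)$ and replaces $Z_{vv}$ by $Z_{vv}(I+H_{vv})$.

Let $M=\sum_id_iz_iz_i^T$. Its blocks vanish for incomparable nodes. The gradient $G$ of $P_t(X+ZH)$ at $H=0$ has the pattern of $H$, with blocks

$$G_{vv}=M_{vv}-c_vI,\qquad G_{vw}=M_{vw}\quad(v<w<*),\qquad G_{v*}=\Big(tZ^Tb+\sum_i\partial_s\phi(x_i)z_i\Big)_{J_v}. \tag{5}$$

Define the Bregman distance $\mathcal B_i(\delta)=\phi(x_i+\delta)-\phi(x_i)-\langle\nabla\phi(x_i),\delta\rangle$. We regard $H^Tz_i$ as an increment of $x_i$ that leaves $\sigma$ fixed. Then

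$$P_t(X+ZH)-P_t(X)=\langle G,H\rangle+\sum_i\mathcal B_i(H^Tz_i)+\sum_vc_v\big(\operatorname{tr}H_{vv}-\log|\det(I+H_{vv})|\big). \tag{6}$$

Let $G_v$ and $H_v$ denote the rows indexed by $J_v$. A *step at $v$* is an update in which all other rows of $H$ vanish. It changes only the rows $I_v$ of $X$, and hence only those $x_i$ whose constraints lie in the subtree at $v$. In particular, it leaves $G_w$ unchanged if $w$ and $v$ are incomparable.

### 3.4 The Algorithm

Choose $\rho\in[W_\omega/W_2,\ \tau]$ and put

$$\kappa=\sqrt{\rho/\tau},\qquad\eta=\frac1{100q},\qquad\zeta=\frac1{512hq^2},\qquad\Delta=\sum_v\frac{\|G_v\|_F^2}{c_v}.$$

The initial state $X^0$ has $y=0$ and a diagonal $Z$, which is specified in Lemma 4.5.

---

**Algorithm: Relax($v$)**

Repeat the following.

1. Call Relax on each child of $v$.
2. *Test.* Draw a Gaussian $p\in\mathbb R^{J_v}$, multiply it $q$ times by $G_vG_v^T$, and normalize it. Set $\theta=|G_v^Tp|$. If $G_v$ is zero or empty, set $\theta=0$.
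3. If $\theta\le\zeta c_v/2$, return. Otherwise take the *rank one step*
$$H_v=-\frac{\eta}{c_v+\theta}\,pp^TG_v. \tag{7}$$

---

**Algorithm: Multilevel Path Following**

Set $X=X^0$ and $t=\Lambda^{-12}$. While $t<\Lambda^3$, perform a *stage*: multiply $t$ by $1+\kappa$, and then repeat the following *round*.

1. Call Relax on the root.
2. If $\Delta\le\rho$, end the stage.
3. Otherwise find the level that contributes most to $\Delta$. At each of its nodes take the *block step*
$$H_v=-\frac\eta{c_v}G_v. \tag{8}$$

After the last stage, output $y$.

---

**Theorem 3.1.** *Let a feasible problem (LP) and a dissection tree be given, and let $0<\epsilon<1$. With $\rho=W_\omega/W_2$ and with probability at least $1-\epsilon$, the algorithm finds an $\epsilon$-solution in*

$$O\Big(h^4\log^8(2W_2/\epsilon)\,\sqrt{\tau W_2W_\omega}\Big)$$

*operations and $O(W_2)$ memory. With $\rho=\tau$ it can be implemented with only matrix-vector products, rank one updates and vector operations. The square root is then replaced by $\tau W_2$.*

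The proof occupies the next two sections.

**Corollary 3.2.** *Suppose the tree has $m$ leaves and $O(\log m)$ levels. Suppose also that $n_v\le Lk_v^\alpha$, where $k_v$ is the number of leaves in the subtree at $v$ and $1/2\le\alpha\le1$. Then the two operation counts in Theorem 3.1 are $m^{\alpha(3+\omega)/2}$ and $m^{3\alpha}$, up to fixed powers of $L$ and $\log(2m/\epsilon)$.*

*Proof.* On each level $\sum k_v\le m$. Since $\alpha\omega\ge2\alpha\ge1$, we get $W_2\le hL^2m^{2\alpha}$ and $W_\omega\le hL^\omega m^{\alpha\omega}$. Also $\tau\le Lm^\alpha$. □

## 4 Convergence

Call a test *accurate* if $\theta\ge\|G_v\|/2$. In this section we assume that all tests are accurate. The probability of this event is estimated in Section 5.

### 4.1 Estimates for One Constraint

**Lemma 4.1.** *The function $\phi$ is convex on $\{s>0\}$. Suppose $|x|\le2s$, let $d=d(x)$, and let $\mathcal B$ be the Bregman distance at $x$.*

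*(a) If $|\delta|\le s/(8q)$, then $\frac d{8q}I\preceq\nabla^2\phi(x+\delta)\preceq48qd\,I$, and consequently*
$$\frac d{16q}|\delta|^2\le\mathcal B(\delta)\le24qd|\delta|^2 .$$

*(b) If $|g|\le ds/(128q^2)$, then $\mathcal B(\delta)+\langle g,\delta\rangle\ge-4q|g|^2/d$ whenever $x+\delta$ is in the domain.*

*Proof.* Consider first any $x=(s,\bar z)$ with $s>0$. We have $2qn\phi=\psi^2$, where $\psi=s(1+|\bar z/s|^2)^{q/2}$ is homogeneous of degree one. Write a direction as $e=\alpha_1x/|x|+(0,\xi)$, and put $\alpha_2=\langle\bar z,\xi\rangle/|x|$. Differentiation gives

$$e^T\nabla^2\phi(x)e=d(x)E,\qquad E=\frac{(\alpha_1+q\alpha_2)^2}{q}+|\xi|^2+(q-2)\alpha_2^2 .$$

Since $|e|\le|\alpha_1+q\alpha_2|+|\xi|+q|\alpha_2|$, the Cauchy-Schwarz inequality gives

$$|e|^2\le\Big(q+1+\frac{q^2}{q-2}\Big)E\le4qE .$$

This proves convexity. If $|x|\le3s$, then $|\alpha_1|$, $|\alpha_2|$ and $|\xi|$ are at most $3|e|$, so $E\le24q|e|^2$.

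Now let $|x|\le2s$ and $|\delta|\le s/(8q)$. Adding $\delta$ changes both $|x|$ and $s$ by a factor between $1-\frac1{8q}$ and $1+\frac1{8q}$. Thus $d$ changes by at most a factor of two, and $|x|/s$ stays below $3$. This proves (a).

Inside the same ball, (b) follows from (a) by completing the square. Outside it, convexity gives $\mathcal B(\delta)\ge\frac d{16q}\cdot\frac s{8q}|\delta|\ge|g||\delta|$. □

### 4.2 Descent

**Lemma 4.2.** *From a regular state, each step at $v$ leads to another state. A rank one step decreases $P_t$ by at least $\eta\zeta^2c_v/16$. If $\|G_v\|\le\zeta c_v$, a block step decreases it by at least $\eta\|G_v\|_F^2/(2c_v)$.*

*Proof.* In both cases $\|H\|\le\eta$. Thus $|H^Tz_i|\le2\eta s_i\le s_i/(8q)$, the slacks remain positive, and $I+H_{vv}$ is invertible. By Lemma 4.1(a),

$$\sum_i\mathcal B_i(H^Tz_i)\le24q\operatorname{tr}(H_v^TM_{vv}H_v)\le24q(c_v+\|G_v\|)\|H_v\|_F^2 .$$

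Every eigenvalue $\xi$ of $H_{vv}$ has $|\xi|\le1/2$, so $|\xi-\log(1+\xi)|\le|\xi|^2$. The squared moduli of the eigenvalues sum to at most $\|H_{vv}\|_F^2$. Hence (6) gives

$$P_t(X+ZH)-P_t(X)\le\langle G_v,H_v\rangle+25q(c_v+\|G_v\|)\|H_v\|_F^2 .$$

For (7) we have $\|G_v\|\le2\theta$, so the right side is at most $-\eta\theta^2/(2(c_v+\theta))$. The first claim follows from $\theta>\zeta c_v/2$. For (8), use $c_v+\|G_v\|\le2c_v$. □

### 4.3 An Optimality Condition

The next lemma turns separate tests at the nodes into a global bound. Its hypothesis involves only spectral norms, so $\Delta$ may be much larger than one.

**Lemma 4.3.** *If $X$ is regular and $\|G_v\|\le\zeta c_v$ for all $v$, then $P_t(X)\le\inf P_t+10q\Delta$.*

*Proof.* Let $C$ be block diagonal with blocks $c_vI$, and let $\Gamma=M-C$. For $v\le w$ we have $\|\Gamma_{vw}\|=\|\Gamma_{wv}\|\le\zeta c_v$. By (3),

$$\sum_w\|\Gamma_{vw}\|\le h\zeta c_v+\zeta\sum_{w<v}c_w\le2h\zeta c_v\le\frac{c_v}2. \tag{9}$$

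Thus $|\xi^T\Gamma\xi|\le\sum_v|\xi_{J_v}|^2\sum_w\|\Gamma_{vw}\|\le\frac12\xi^TC\xi$ for every $\xi$, and $M\succeq C/2$.

We next construct dual corrections. For each node $w$, and for $w=*$, let $M^w$ be the principal submatrix of $M$ on the nodes $v<w$. Let $G^w$ be the column of blocks $(G_{vw})_{v<w}$, and define

$$U^w=(M^w)^{-1}G^w,\qquad V_w=(G^w)^TU^w\succeq0 .$$

Assemble the $U^w$ into a matrix $U$ with $U_{vw}=0$ unless $v<w$. Since $M\succeq C/2$,

$$\operatorname{tr}(U^TMU)=\sum_w\operatorname{tr}V_w\le2\Delta. \tag{10}$$

For fixed $w$, choose $v$ maximizing $\|U_{vw}\|$. Row $v$ of $M^wU^w=G^w$ and (9) give $c_v\|U_{vw}\|\le\zeta c_v+\frac12c_v\|U_{vw}\|$. So every block of $U$ has norm at most $2\zeta$.

Put $g_i=d_iU^Tz_i$. Because $z_i$ is supported on one path, this product involves at most $h$ block rows and $h$ block columns of $U$. Using regularity and (10), we get

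$$|g_i|\le2h\zeta d_i|z_i|\le\frac{d_is_i}{128q^2},\qquad\sum_i\frac{|g_i|^2}{d_i}\le2\Delta. \tag{11}$$

For a node $w$, let $E_w=G_{ww}-V_w$, which is symmetric. We have $\|V_w\|\le\sum_{v<w}2\zeta^2c_v\le\zeta c_w$, and therefore $\|V_w\|_F^2\le\zeta c_w\operatorname{tr}V_w$. It follows that

$$\|E_w\|\le\frac{c_w}2,\qquad\sum_w\frac{\|E_w\|_F^2}{c_w}\le2\Delta+4\zeta\Delta\le3\Delta. \tag{12}$$

By construction, $(MU)_{vw}=G_{vw}$ for $v<w$, and $(MU)_{ww}=V_w$. So for every $H$ with the allowed pattern,

$$\langle G,H\rangle=\sum_i\langle g_i,H^Tz_i\rangle+\sum_w\langle E_w,H_{ww}\rangle. \tag{13}$$

Now let $X'=[Z',\ y']$ be any state, and write $X'=X+ZH$. Multiplying $Z'$ on the right by a block diagonal orthogonal matrix does not change $P_t(X')$. By the polar decomposition, we may therefore assume that each $I+H_{ww}$ is symmetric positive definite. Minimizing over such blocks gives

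$$\langle E_w,H_{ww}\rangle+c_w\big(\operatorname{tr}H_{ww}-\log\det(I+H_{ww})\big)\ge c_w\log\det\Big(I+\frac{E_w}{c_w}\Big)-\operatorname{tr}E_w\ge-\frac{\|E_w\|_F^2}{c_w}.$$

Substitute (13) into (6). Apply Lemma 4.1(b) to each constraint and the last inequality to each node. By (11) and (12),

$$P_t(X')-P_t(X)\ge-8q\Delta-3\Delta\ge-10q\Delta.\qquad\square$$

Call a state *centered at $t$* if it satisfies the hypotheses of Lemma 4.3 and has $\Delta\le\rho$.

### 4.4 Following the Path

**Lemma 4.4.** *Let $0\le t\le2\Lambda^3$.*

*(a) Every state satisfies $\Phi(X)\ge\frac12\sum_i\phi(x_i)-\nu q$.*

*(b) $\inf P_t\le\nu q$.*

*(c) Every state with $P_t(X)\le\Lambda^{11}$ is regular.*

*Proof.* (a) Let $r_j$ be the norm of row $j$ of $Z$. Hadamard's inequality gives $|\det Z_{vv}|\le\prod_{j\in J_v}r_j$. For the constraint $1+y_j\ge0$ we have $|z_i|=r_j$, so $\phi(x_i)\ge r_j^2/(2qn)$. Finally, minimization over $r>0$ gives

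$$\frac{r^2}{4qn}-c_v\log r\ge-\frac{c_v}2\log(2qn)\ge-c_vq .$$

Summing over the variables proves the claim.

(b) Let $y^*$ solve (2). Take $y=(1-\Lambda^{-11})y^*$ and $Z=\sigma I$. Then $t\ell(y)\le1$, $s_i\ge\Lambda^{-11}/2$ and $|z_i|\le2\sigma$. Hence $|x_i|^2/s_i^2\le1+1/q$, which implies $\sum_i\phi(x_i)\le1$. Thus $P_t\le2+12\nu\log\Lambda\le\nu q$.

(c) By (a), $\phi(x_i)\le\Lambda^{12}$. Since $|x_i|\ge\sigma$,

$$(|x_i|/s_i)^{2q-2}\le2qn\Lambda^{12}/\sigma^2\le\Lambda^{38}\le2^{2q-2}.\qquad\square$$

**Lemma 4.5.** *A state $X^0$ that is centered at $t=\Lambda^{-12}$, with $y=0$ and $Z$ diagonal, can be computed in $O(q^2W_2)$ operations.*

*Proof.* If $\mu$ is replaced by zero in (2), every constraint becomes $1\pm y_j\ge0$ for some $j$. Let $N_j\ge2$ be the number of constraints associated in this way with $j$. Half of them have each sign. For $j\in J_v$, let $\chi_j\in(0,1)$ solve

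$$\frac{N_j}n(1+\sigma^2+\chi_j^2)^{q-1}\chi_j^2=c_v .$$

The left side is increasing, vanishes at $0$ and exceeds $1$ at $1$. Use bisection to choose $Z_{jj}\in(0,1]$ within $\mu$ of $\chi_j$.

Consider the reference vectors $\hat x_i=(1,\sigma,\pm\chi_je_j)$, where $e_j$ is a coordinate vector. If we substitute these and $t=0$ into (5), then $G=0$. Also $d(\hat x_i)\le2q$. This follows from the equation for $\chi_j$ if $\chi_j^2\ge1/(2q)$, and from the definition of $d$ otherwise.

The actual vectors satisfy $|x_i-\hat x_i|\le3\mu$, so $X^0$ is regular. By Lemma 4.1(a), the contribution of each constraint to (5) differs from its reference value by $O(q^2\mu)$. Hence

$$\|G\|_F\le O(nq^2\mu)+\Lambda^{-12}\Lambda^7\le\Lambda^{-3}.$$

By (3), this implies $\|G_v\|\le\zeta c_v$ and $\Delta\le1\le\rho$. □

**Theorem 4.6.** *If all tests are accurate, the algorithm terminates with $\ell(y)\le1/\Lambda$. It performs $O(q\sqrt{\tau/\rho})$ stages. The sum $\mathcal D$ of the decreases of the potential over all steps is $O(hq^2\sqrt{\rho\tau})$.*

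*Proof.* The number $N$ of stages is $O(q/\kappa)$, and $t\le2\Lambda^3$ throughout. By Lemmas 4.3 to 4.5, the initial potential is at most $\nu q+10q\rho\le\Lambda^2$. All increases of $t$ together add at most $2\Lambda^{10}$ to it. By induction, Lemmas 4.2 and 4.4(c) show that every iterate is regular and every step decreases the potential.

Steps in disjoint subtrees do not affect each other's gradients. So when Relax($v$) returns, $\|G_w\|\le\zeta c_w$ for all $w\le v$. This supplies the hypothesis for the block steps in the induction above. For the same reason, the block steps of one round together decrease the potential by at least $\eta\rho/(2h)$. Since the potential is bounded below, each stage ends, and it ends at a centered state.

Let $X^k$ be the state after stage $k$, with values $t_k$, $\ell_k$ and $\Phi_k$. The decrease during that stage is

$$\mathcal D_k=t_k(\ell_{k-1}-\ell_k)+\Phi_{k-1}-\Phi_k .$$

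Since $X^{k-1}$ is centered at $t_{k-1}$, Lemma 4.3 gives

$$t_{k-1}(\ell_{k-1}-\ell_k)+\Phi_{k-1}-\Phi_k\le10q\rho .$$

Multiplying by $1+\kappa\le2$, we obtain

$$\mathcal D_k\le20q\rho+\kappa(\Phi_k-\Phi_{k-1}).$$

Now $\Phi_0\ge-\nu q$ and $\Phi_N\le P_{t_N}(X^N)\le\nu q+10q\rho$. Summing over $k$ and using $\nu\le h\tau$ gives

$$\mathcal D\le20q\rho N+\kappa(2\nu q+10q\rho)=O(hq^2\sqrt{\rho\tau}).$$

Finally, $t_N\ell_N\le2\nu q+10q\rho\le\Lambda^2$ and $t_N\ge\Lambda^3$. □

## 5 Implementation and Operation Count

### 5.1 Representation of the Ellipsoid

We do not store $Z$ explicitly. In this section a set used as a single subscript selects rows, so $I_{J_v}$ consists of rows of the identity matrix. We maintain matrices $T_v$ and $Y_v$ such that

$$Z_{J_v}=T_vZ_{B_v}+Y_vI_{J_v}. \tag{14}$$

These equations determine $Z$ from the root downwards, and $Y_v=Z_{vv}$. Initially $T_v=0$. We also store $y$, the numbers $s_i$ and $|z_i|^2$, and the matrices $\Omega_v=Z_{F_v}Z_{F_v}^T$. All this takes $O(W_2)$ memory.

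**Lemma 5.1.** *The steps preserve the representation (14). A test or a rank one step at $v$ costs $O(qc_vW_2)$ operations and needs no matrix-matrix products. Computing $\Delta$ and taking the block steps on one level costs $O(qW_\omega)$ operations.*

*Proof.* Put

$$\bar T_v=\begin{bmatrix}T_v\\ I\end{bmatrix},\qquad\bar Y_v=\begin{bmatrix}Y_v\\0\end{bmatrix},\qquad\Sigma_v=Z_{B_v}Z_{B_v}^T .$$

The matrix $\Sigma_v$ is a submatrix of the parent's $\Omega$, and it is empty at the root. The rows of $Z_{B_v}$ and $I_{J_v}$ have disjoint supports, so

$$\Omega_v=\bar T_v\Sigma_v\bar T_v^T+\bar Y_v\bar Y_v^T. \tag{15}$$

Let $\mathcal E_v$ extend a vector $\xi$ from $F_v$ to $I_v\cup B_v$ by the rules $\xi_{J_w}=T_w\xi_{B_w}$ for $w<v$. Applying $\mathcal E_v$ or its transpose costs $O(\sum_{w\le v}n_w^2)=O(c_vW_2)$. By (14), the columns of $Z$ that belong to $v$ or to an ancestor obey these rules.

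With sums taken over the constraints in the subtree at $v$, define

$$S_v=\mathcal E_v^T\Big(\sum d_ia_ia_i^T\Big)\mathcal E_v,\qquad Q_v=\bar Y_v^TS_v\bar T_v .$$

Then (5) becomes

$$G_{vv}=\bar Y_v^TS_v\bar Y_v-c_vI,\qquad G_{v*}=\bar Y_v^T\mathcal E_v^T\Big(tb+\sum\partial_s\phi(x_i)a_i\Big)_{I_v\cup B_v},$$

$$G_v=\big[G_{vv}I_{J_v}+Q_vZ_{B_v},\ \ G_{v*}\big],\qquad G_vG_v^T=G_{vv}^2+Q_v\Sigma_vQ_v^T+G_{v*}G_{v*}^T. \tag{16}$$

Each $d_i$ and $\partial_s\phi(x_i)$ is obtained from the stored numbers in $O(q)$ operations. After that, a product of $G_vG_v^T$ with a vector costs $O(c_vW_2)$, without forming $S_v$, $Q_v$ or $G_{vv}$. This bounds the cost of a test.

Both kinds of step have the form $H_v=-\Theta G_v$, where $\Theta$ is a multiple of $pp^T$ or of the identity. By (16), the step is carried out by the simultaneous updates

$$Y_v\leftarrow Y_v-Y_v\Theta G_{vv},\qquad T_v\leftarrow T_v-Y_v\Theta Q_v,\qquad y\leftarrow y-\mathcal E_v\bar Y_v\Theta G_{v*}. \tag{17}$$

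At any other node $w$, equation (14) continues to hold with the same $T_w$ and $Y_w$, because $H_w=0$.

For a rank one step, (17) costs $O(c_vW_2)$. The step adds $r\xi^T$ to $Z$, where $r=\mathcal E_v\bar Y_vp$ is supported on $I_v$ and $\xi$ is a known multiple of $I_{J_v}^TG_{vv}p+Z_{B_v}^TQ_v^Tp$. It therefore adds

$$r(Z\xi)^T+(Z\xi)r^T+|\xi|^2rr^T$$

to $ZZ^T$. We compute $|\xi|^2$ from $\Sigma_v$. On $I_v\cup B_v$, the vector $Z\xi$ is the same multiple of $\mathcal E_v(\bar Y_vG_{vv}p+\bar T_v\Sigma_vQ_v^Tp)$. Only the $\Omega_w$ with $w\le v$, and the $s_i$ and $|z_i|^2$ of constraints in that subtree, are affected. They can all be updated in $O(c_vW_2)$ operations.

To compute $\Delta$, form all $S_v$ from the leaves upwards. The matrix $S_v$ is the sum of $d_ia_ia_i^T$ over the constraints assigned to $v$, plus $\bar T_w^TS_w\bar T_w$ on the indices $B_w$ for each child $w$. The vectors $G_{v*}$ come from the analogous upward pass on vectors. Then (16) gives every $\|G_v\|_F^2$. After the block steps (17), recompute all $\Omega_v$ from the root downwards by (15), and set $|z_i|^2=a_i^T\Omega_va_i$ for the constraints at $v$. Each node requires a bounded number of products of matrices of size at most $n_v$. □

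### 5.2 Proof of Theorem 3.1

Assume first that all tests are accurate. By Theorem 4.6 and Section 3.1, the output gives an $\epsilon$-solution.

The number of tests at a node $w$ equals the number of rounds plus the number of rank one steps at $w$ and its ancestors. So we may charge to each rank one step at $v$ one test at every $w\le v$, and to each round one test at every node. By (3) and Lemma 5.1, a rank one step then costs $O(hqc_vW_2)$. A round costs $O(hq\rho W_2)$ apart from its rank one steps, because $W_\omega\le\rho W_2$.

By Lemma 4.2 and Theorem 4.6,

$$\sum_{\text{rank one steps}}c_v\le\frac{16\mathcal D}{\eta\zeta^2}=O(h^3q^7\sqrt{\rho\tau}),\qquad\#\text{rounds}\le N+\frac{2h\mathcal D}{\eta\rho}=O(h^2q^3\sqrt{\tau/\rho}).$$

The total cost is therefore

$$O\big(h^4q^8\sqrt{\rho\tau}\,W_2\big). \tag{18}$$

The two choices of $\rho$ give the stated bounds. After Relax returns at the root, we have $\Delta\le\sum_v|J_v|\zeta^2c_v=\zeta^2\nu\le\tau$. So for $\rho=\tau$ no block step occurs, and $\Delta$ need not be computed.

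It remains to bound the probability of an inaccurate test. Condition on the past. With probability at least $1-\Lambda^{-24}$, the fresh Gaussian vector has a component of at least $\Lambda^{-25}$ times its norm along a fixed leading eigenvector of $G_vG_v^T$. Consider its part in the eigenspaces below half the largest eigenvalue. After $q$ multiplications, this part is at most $2^{-q}\Lambda^{25}\le1$ times the leading component. Hence $\theta^2\ge\|G_v\|^2/4$, and the test is accurate.

By (18), at most $\Lambda^7$ tests occur before termination or the first inaccurate test. The failure probability is thus at most $\Lambda^{-17}\le\epsilon$. □

## 6 Application to TV Denoising and Deblurring

**Theorem 6.1.** *Let $K$ be local, $0<\epsilon<1$ and $R\ge2$. Suppose that $\lambda$ and the entries of $K$, of $f$ and of some minimizer of (1) are at most $R$ in absolute value. With probability at least $1-\epsilon$, one can compute an image whose objective value is within $\epsilon$ of the minimum in*

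$$m^{(3+\omega)/4}\log^{O(1)}(mR/\epsilon)\quad\text{operations in two dimensions,}$$

$$m^{(3+\omega)/3}\log^{O(1)}(mR/\epsilon)\quad\text{operations in three dimensions.}$$

*For the version with only rank one steps, the exponents are $3/2$ and $2$. In two dimensions both versions use $m\log^{O(1)}(mR/\epsilon)$ memory.*

*Proof.* We use a variant of the polyhedral approximation of Ben-Tal and Nemirovski [3]. Let $\vartheta_l=\pi/2^{l+1}$. Replace a constraint $|(a,a')|\le r$ by

$$\xi_0\ge|a|,\qquad\xi_0'\ge|a'|,\qquad0\le\xi_k\le r,\qquad\xi'_k\le r\sin\vartheta_k,$$

$$\xi_l=\xi_{l-1}\cos\vartheta_l+\xi'_{l-1}\sin\vartheta_l,\qquad\xi'_l\ge|\xi'_{l-1}\cos\vartheta_l-\xi_{l-1}\sin\vartheta_l|\qquad(1\le l\le k). \tag{19}$$

These are $O(k)$ linear inequalities, and their coefficients come from half angle formulas.

Suppose $|(a,a')|\le r$, and take equality in the constraints with absolute values. Then $(\xi_l,\xi'_l)$ has length $|(a,a')|$ and polar angle in $[0,\vartheta_l]$. So (19) holds with all new variables in $[0,r]$. Conversely, suppose each inequality in (19) holds up to $\delta$. Each rotation and reflection then loses at most $2\delta$ in length, so

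$$|(a,a')|\le r+O(2^{-k}|r|+k\delta). \tag{20}$$

Now write (1) as the minimization of $\sum_jr_j+\frac\lambda2\sum_jr'_j$ subject to

$$|(Du)_j|\le r_j,\qquad\big|\big(2(Ku-f)_j,\ r'_j-1\big)\big|\le r'_j+1 .$$

The second constraint is equivalent to $(Ku-f)_j^2\le r_j'$. In three dimensions, express the first as two nested planar constraints. Apply (19) to all of them.

The assumed minimizer extends to a feasible point of the resulting linear program, with the same value and with all variables bounded by some $R'=(mR)^{O(1)}$. Impose this bound and rescale to the form (LP). By (20), a solution with unscaled error $\delta$ satisfies

$$|(Du)_j|\le r_j+\delta',\qquad(Ku-f)_j^2\le r_j'+O(R'\delta'),\qquad\delta'=O(2^{-k}R'+k\delta),$$

provided $\delta'\le1$. It therefore suffices to take $k=O(\log(mR/\epsilon))$ and to solve (LP) to accuracy $(\epsilon/(mR))^{C}$ for a sufficiently large constant $C$.

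To build the tree, recursively bisect a longest side of the grid until single pixels remain. There are $O(\log m)$ levels. Assign the constraints of each pixel to its leaf. Assign each variable to the lowest common ancestor of the constraints that contain it. Leaves then have $n_v=O(k)$.

At any other node, $F_v$ contains only values of $u$. Since $K$ is local, their pixels lie within a bounded distance of the current cut or of a face made by an earlier cut. A side that has been cut is at least a third of the current longest side. For a box of $k_v$ pixels, each of these faces therefore has $O(k_v^\alpha)$ pixels, with $\alpha=1/2$ in two dimensions and $\alpha=2/3$ in three. Corollary 3.2 completes the proof. □

The assumption on the minimizer is mild. For denoising, truncation shows that $\|u^*\|_\infty\le\|f\|_\infty$, and strong convexity turns the conclusion into $|u-u^*|^2\le2\epsilon/\lambda$.

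For deblurring, comparison with $u=0$ bounds $\|u^*\|_{TV}$ and $|Ku^*|$. Also $\max u^*-\min u^*\le2\|u^*\|_{TV}$. Suppose $K\mathbf 1\ne0$, which is the kernel condition of [9]. Then $\|u^*\|_\infty$ is bounded by a polynomial in $m$, the size of the data and $1/|K\mathbf 1|$. The smallest singular value of $K$ plays no role.

## 7 Extension to Constrained Minimization

A constraint on the total residual couples all pixels, but it can be written with local inequalities.

**Theorem 7.1.** *Let $K$ be local, $0<\epsilon<1$ and $R\ge2$. Let $F(u)$ be $\|u\|_{TV}$ or $\|u\|_1$, and consider*

$$\min_uF(u)\quad\text{such that}\quad|Ku-f|\le\gamma. \tag{21}$$

*Suppose that (21) has a solution $u^*$, and that $\gamma$ and the entries of $K$, $f$ and $u^*$ are at most $R$ in absolute value. Within the bounds of Theorem 6.1, and with probability at least $1-\epsilon$, one can compute $u$ with*

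$$F(u)\le F(u^*)+\epsilon,\qquad|Ku-f|\le\gamma+\epsilon .$$

*Proof.* Use the variables $r_j$ and $r_j'$ from the preceding proof, with objective $\sum_jr_j$. In the $l_1$ case, replace the gradient constraint by $\pm u_j\le r_j$. Number the pixels along a path that moves between neighboring pixels, and introduce partial sums

$$r''_0=0,\qquad r''_j\ge r''_{j-1}+r'_j,\qquad r''_m\le\gamma^2 .$$

Each new variable occurs at no more than two neighboring pixels, so the sizes $n_v$ keep their order. The point $u^*$ extends to a feasible point as before. A solution with error $\delta$ satisfies

$$F(u)\le F(u^*)+O(m\delta'),\qquad|Ku-f|^2\le\gamma^2+O(mR'\delta').$$

Choose $k$ and $\delta$ so that both error terms are at most $\epsilon^2$. □

These results are worst case operation counts in exact arithmetic. The powers of the logarithms are large, and we make no claim about rounding errors or speed in practice. Locality of $K$ is needed for the stated exponents, so they do not apply to the partial cosine transform example in [9]. We do not know whether the exponent $(3+\omega)/4$ can be lowered to $\omega/2$, the exponent of a single factorization with fast matrix multiplication.
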